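\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for the Exponential Benefit of\\ Unsupervised Pre-training in Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pre-training on unlabeled data can greatly reduce the number of labels that stochastic gradient descent (SGD) needs. We quantify this reduction for online spherical SGD on a single-index model whose features have a covariance spike correlated with the target. Jones-McCormick, Jagannath and Sen proved a quadratic lower bound for random initialization in this model, and found a trap when the spike equals the target. For the Hermite activation of any degree $k\ge3$ and any spike strength, we prove that the correlation has a sharp threshold $\eta_c\in(0,1)$, of order $k^{-1/2}$. Below it, random initialization has sample complexity $\Theta(d^{k-1})$, with no logarithmic factors. Above it, random initialization needs $e^{\Omega(d)}$ samples under every step-size schedule, including adaptive ones. In contrast, initialization by principal component analysis succeeds with any superlinear number of samples at every positive correlation. The polynomial lower bound, and the exponential one at large correlation, hold for general activations.
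\end{abstract}

\section{Introduction}

When a loss is non-convex, the starting point of gradient descent can decide whether training succeeds. A common way to choose it is to fit a model to unlabeled data first, and to start supervised training from the resulting weights. A theory of this practice should say how many labels it saves, and how the saving depends on the relation between the two tasks.

\citet{jjs} introduced a tractable version of this question. The labels depend on the features through one direction $v_0\in\R^d$. The features are Gaussian, with extra variance along a direction $v$ that has correlation $\eta_1$ with $v_0$. Pre-training is principal component analysis (PCA), and training is online spherical SGD on the square loss. They proved that $\omega(d)$ samples suffice after PCA if $v$ lies in a region where the population gradient is assumed to point towards $v_0$. For activations of information exponent at least three, they proved that random initialization with small steps needs $\Omega(d^2)$ samples. When $v=v_0$, they showed that it is trapped for as long as the accumulated noise is small.

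The last result suggests an exponential benefit from pre-training. However, when $v=v_0$, PCA solves the problem without any labels. It was not known whether an exponential benefit occurs when there is something left to learn, or what the true cost of random initialization is.

The goal of this paper is to answer both questions. For the Hermite activation of degree $k\ge 3$, we obtain the following sample sizes for recovering $v_0$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $0<\eta_1<\eta_c$ & $\eta_c<\eta_1\le 1$\\
\midrule
PCA initialization & any $\omega(d)$ & any $\omega(d)$\\
Random initialization & $\Theta(d^{k-1})$ & $e^{\Omega(d)}$\\
\bottomrule
\end{tabular}
\end{center}
The threshold $\eta_c$ lies strictly between $0$ and $1$, and tends to $0$ as $k$ grows. Thus every fixed positive correlation gives an exponential separation for all but finitely many Hermite activations. Neither lower bound restricts the size of the steps.

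\section{Related Work}

\subsection{Pre-training Theory}
The model, and the reduction of its population loss to two variables, are due to \citet{jjs}. Our results strengthen their Theorems 3.3--3.5. We do not consider their transfer learning problem.

Two recent papers use the same spiked features. \citet{yao} study SGD with weak labels after PCA, assuming that the spike lies in a cap around the target on which the loss is one-point strongly convex. \citet{wang} combines PCA with a covariance-corrected moment estimator. It uses order $d$ labels at any positive correlation, which is shown to be minimax optimal, and it is compared with label-independent feature spans. That paper lists multi-step unpreconditioned SGD as an open problem. Theorem~\ref{thm:pca} treats this algorithm when the activation is known. In a different single-index model, \citet{nwemadji} show that pre-training can slow down fine-tuning.

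\subsection{Sample Complexity for Single-Index Models}
For isotropic features and information exponent $k\ge3$, \citet{bagj21} showed that online spherical SGD with small steps needs $d^{k-1}$ samples, up to logarithms. \citet{barzilai} prove lower bounds of this order, also up to logarithms, for unconstrained SGD with bounded gradients and a wider range of learning rates. For anisotropic features, \citet{ba} and \citet{braun} give positive results for other training procedures. \citet{mousavi} showed that spherical gradient flow can fail when the spike equals the target, and repaired it by a covariance-dependent normalization. To our knowledge, no earlier work identifies a threshold in the correlation, or proves trapping in this model for arbitrary step sizes.

Several of our tools are standard. We use the ODE method as in \citet{benaim}, and exponential drift functions as in \citet{hajek}. The contraction caused by projecting onto the sphere appears in the scaling limits of \citet{bagj22}. Balancing it against the signal is the explanation of the rate $d^{k-1}$ given by \citet{damian}.

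\section{Pre-Training}

\subsection{Problem Set Up and Notation}
The labeled samples are independent copies of $(a,y)$, where
\[
a\sim N(0,I_d+\lambda vv^T),\qquad y=f(a\cdot v_0)+\epsilon,\qquad v,v_0\in\Sph^{d-1}.
\]
The noise $\epsilon$ is independent of $a$, is centered, and has a finite fourth moment. The activation $f\in C^1$ is known and non-constant, $f'$ is locally Lipschitz, and $f''$ grows at most polynomially. We fix $f$, the noise law, $\lambda>0$ and $\eta_1=v\cdot v_0\in(0,1]$, and let $d\to\infty$. Constants $c,C>0$ may depend on these fixed quantities, but never on $d$ or on the step sizes.

Spherical SGD uses a fresh sample at each step:
\[
X_{t+1}=\frac{X_t-h_t\nabla\mathcal L(X_t)}{|X_t-h_t\nabla\mathcal L(X_t)|},\qquad \mathcal L(X)=(f(a\cdot X)-y)^2 .
\]
Here $\nabla\mathcal L$ is the spherical gradient and $h_t\ge0$. In the notation of \citet{jjs}, $h_t=\delta/d$. A schedule $(h_t)$ is \emph{deterministic} if it is not random. It is \emph{adaptive} if $h_t$ is any function of $X_0$, the previous samples and independent randomness. Both kinds may depend on all parameters of the model, including $v$ and $v_0$.

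\emph{Random initialization} means $X_0\sim\mathrm{Uniform}(\Sph^{d-1})$. \emph{PCA initialization} means $X_0=\hat v$, the top eigenvector of the sample covariance of $N'$ independent unlabeled samples, oriented so that $\hat v\cdot v\ge0$. Section~\ref{sec:disc} explains how to dispense with the orientation. Progress is measured by $m_1(X)=X\cdot v_0$.

Write $v_0=\eta_1v+\eta_2v_\perp$, where $v_\perp$ is a unit vector orthogonal to $v$ and
\[
(\eta_1,\eta_2)=(\sin\theta_0,\cos\theta_0),\qquad \theta_0\in(0,\pi/2].
\]
The population loss $\Phi=\E\mathcal L$ depends on $X$ only through the point
\[
p=(u,w)=(X\cdot v,\;X\cdot v_\perp)
\]
of the closed unit disc $\DD$. We write $\Phi(X)=\phi(p)$ and $\psi(\theta)=\phi(\sin\theta,\cos\theta)$. The target corresponds to $p_*=(\eta_1,\eta_2)$, and $m_1=p\cdot p_*$. Finally, $Z$ is a standard Gaussian and $\He_j$ is the monic Hermite polynomial of degree $j$.

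\subsection{Main Results}
All proofs are in Appendix~\ref{app:proofs}. We use two conditions on the activation. The first says that the loss decreases along the arc from $v$ to $v_0$.

\begin{assumption}\label{as:arc}
$\psi'(\theta)>0$ for all $\theta\in(\theta_0,\pi/2]$.
\end{assumption}

\begin{assumption}[of order $k\ge3$]\label{as:mom}
$\E[f(Z)\He_j(Z)]=0$ for $1\le j<k$, and $\E[f(Z)^2\He_2(Z)]>0$.
\end{assumption}

For $k=3$, Assumption~\ref{as:mom} is the moment condition of \citet{jjs}. Call a polynomial $\sum_j f_j\He_j$ \emph{sign-coherent} if $f_if_j\ge0$ whenever $i,j\ge1$ have the same parity. Every Hermite polynomial is sign-coherent. Our first result shows that for such activations pre-training works at every positive correlation.

\begin{theorem}\label{thm:pca}
Suppose that Assumption~\ref{as:arc} holds. Use PCA initialization with $N'/d\to\infty$, and a constant step size $h$ with
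\begin{equation}\label{eq:steps}
hd\to0,\qquad Nh\to\infty,\qquad Nh^2\to0 .
\end{equation}
Then $m_1(X_N)\to1$ in probability. If $f$ is a sign-coherent polynomial, then Assumption~\ref{as:arc} holds for all $\lambda>0$ and $\eta_1\in(0,1]$.
\end{theorem}

If $N=\alpha d$ with $\alpha\to\infty$ arbitrarily slowly, then $h=\alpha^{-2/3}/d$ satisfies \eqref{eq:steps}. Next we bound the cost of random initialization from below.

\begin{theorem}\label{thm:poly}
Suppose that Assumption~\ref{as:mom} holds with order $k$. Under random initialization, for every deterministic schedule and every $N\ge1$,
\[
\PP\Big(\max_{t\le N}|m_1(X_t)|>d^{-1/4}\Big)\le \frac{CN}{d^{k-1}} .
\]
\end{theorem}

Our main result determines when this bound is attained. For $f=\He_k$, define
\[
\eta_c=\eta_c(k,\lambda)=\inf\{\eta_1\in(0,1]:\ \psi'(\theta)>0\text{ for some }\theta\in(0,\theta_0)\}.
\]
The function $\psi$ is an explicit trigonometric polynomial; see \eqref{eq:loss}. Put $K_\lambda=(1+\lambda)(1+2\lambda)/\lambda$.

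\begin{theorem}\label{thm:main}
Let $f=\He_k$ with $k\ge3$, let $\lambda>0$, and use random initialization. Then $0<\eta_c<1$ and
\begin{equation}\label{eq:etac}
1-4^{-1/(k-1)}\le\eta_c^2\le\frac{4\log(8K_\lambda)}{k-2}.
\end{equation}
\begin{enumerate}
\item[(a)] Let $\eta_1<\eta_c$, $h_t\equiv d^{-k/2}$ and $d^{k-1}\ll N\ll d^k$. Then, in probability, $m_1(X_N)\to1$ if $k$ is odd, and $|m_1(X_N)|\to1$ if $k$ is even.
\item[(b)] Let $\eta_1>\eta_c$. There are $c,C>0$ such that for every adaptive schedule,
\[
\PP\Big(\max_{t\le e^{cd}}|m_1(X_t)|\ge 2^{-1/(k-1)}\Big)\le Ce^{-cd}.
\]
\end{enumerate}
\end{theorem}

For even $k$, the sign of $v_0$ is not identifiable. The last theorem extends the exponential bound to other activations, and rules out even a small overlap with the target. Say that SGD is \emph{trapped below $r$} if there are $c,C>0$ such that, under random initialization and for every adaptive schedule,
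\[
\PP\Big(\max_{t\le e^{cd}}|m_1(X_t)|\ge r\Big)\le Ce^{-cd}.
\]

\begin{theorem}\label{thm:general}
Let $\lambda>0$.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{as:mom} holds with order $3$. For every $r>0$ there is $\eta_*<1$ such that SGD is trapped below $r$ whenever $\eta_1\ge\eta_*$.
\item[(b)] Let $\eta_1\in(0,1)$ be arbitrary. For every sufficiently small fixed $\beta>0$, the activation $f=\He_6-\beta\He_4$ satisfies Assumptions~\ref{as:arc} and~\ref{as:mom}, and SGD is trapped below every $r>0$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}\label{sec:disc}
Theorem 3.4 of \citet{jjs} proves failure when $N\ll d^2$ and $Nh^2d=O(1)$. Theorem~\ref{thm:poly} raises $d^2$ to $d^{k-1}$ and removes the condition on $h$. By Theorem~\ref{thm:main}(a), it cannot be improved by any diverging factor.

Their Theorem 3.5 assumes $\eta_1=1$ and $Nh^2\ll d^{-2/3}$. It therefore reaches exponentially large $N$ only when $h$ is exponentially small. Theorems~\ref{thm:main}(b) and~\ref{thm:general} remove both restrictions. In particular, no warm-up or decay of the learning rate can replace pre-training in these regimes.

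The orientation of $\hat v$ costs at most a factor of two. One can run SGD from both $\pm\hat v$, and keep the output with the smaller empirical loss on $\omega(1)$ fresh samples. Its population loss then tends to the minimum. The only minimizers are $v_0$ and, for even $f$, $-v_0$.

Our lower bounds concern spherical SGD on the square loss. They are not information-theoretic, since one could also run PCA on the labeled features. Note also that Theorem~\ref{thm:main}(b) excludes recovery but allows a constant overlap. For $\He_k$ and $\eta_1<1$, such an overlap is in fact reached in $O(d^{k-1})$ steps (Lemma~\ref{lem:escape}).

\subsection{Meeting Assumptions}
For a polynomial $f=\sum_j f_j\He_j$,
\begin{equation}\label{eq:f2}
\E[f(Z)^2\He_2(Z)]=2\sum_j j\,j!\,f_j^2+2\sum_j(j+2)!\,f_jf_{j+2}.
\end{equation}
Hence every sign-coherent polynomial whose lowest non-constant Hermite term has degree $k\ge3$ satisfies both assumptions, for all $\lambda$ and $\eta_1$. For other activations, Assumption~\ref{as:arc} has to be checked only on an arc. The corresponding condition of \citet{jjs} concerns a two-dimensional region containing that arc.

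\section{Examples}

\subsection{The Third Hermite Polynomial}
For $k=3$, \eqref{eq:etac} gives $\eta_c\ge1/\sqrt2$ for every $\lambda$. The simulation of \citet{jjs} with $\lambda=1$ and $\eta_1=0.45$ is therefore below the threshold, and random initialization has sample complexity $\Theta(d^2)$ there. In another of their experiments, PCA initialization fails within the simulated time when $\eta_1$ is small. By Theorem~\ref{thm:pca}, this failure disappears in the limit for every fixed $\eta_1>0$.

\subsection{Higher Degrees}
The proof of Theorem~\ref{thm:main} shows that $\eta_1>\eta_c$ whenever
\begin{equation}\label{eq:suff}
(k-1)\eta_1^2>1\qquad\text{and}\qquad e\,(k-1)K_\lambda\,\eta_1^2\eta_2^{k-2}<1 .
\end{equation}
For $\lambda=1$, the separation is thus exponential for all $k\ge8$ when $\eta_1=0.9$, and for all $k\ge47$ when $\eta_1=0.45$.

\section{Proof Ideas}

\subsection{Theorem~\ref{thm:pca}}
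The great circle through $v$ and $v_0$ is invariant under the population flow. On the way from $v$ to $v_0$, the variance of $a\cdot X$ falls to that of $a\cdot v_0$, and their correlation rises to one. For a sign-coherent activation, both changes reduce every Hermite component of the loss.

\subsection{Theorem~\ref{thm:poly}}
Near the origin, the spike only pushes $p$ inwards, so it is enough to follow $Y=d|p|^2$. When $Y$ is large, a step of size $h$ gains about $hd^{1-k/2}Y^{k/2}$ from the signal and loses about $\min(h^2d,1)Y$ to the projection. The net gain is $O(d^{1-k}Y^{k-1})$ whatever $h$ is. To avoid logarithms, we split time into blocks of constant total contraction, and give each block a threshold that depends on its length.

\subsection{Theorems~\ref{thm:main} and~\ref{thm:general}}
We write the Hermite loss as an average of $k$-th powers over an arcsine random variable. This yields two facts. First, if the loss has a bump on the arc from $v_\perp$ to $v_0$, then the bump persists when $\eta_1$ increases. Second, such a bump extends to a barrier $\{|u|=r\}$ across the whole sphere.

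Large steps cannot cross this barrier. By the Cauchy--Schwarz inequality, a step of any size increases $du^2$ by at most about the square of a Gaussian. This makes $e^{\kappa du^2}$ a drift function, even though the gradients have heavy tails.

When there is no bump, a different drift function shows that SGD leaves the origin in expected time $O(d^{k-1})$. It leaves without raising the loss, which forces it into a cone attracted to the target.

\section{Conclusion}
For Hermite activations, the benefit of PCA pre-training changes from polynomial to exponential at a single value of the correlation. A spike that is more informative about the target is eventually also the reason that random initialization fails. We have not treated the critical case $\eta_1=\eta_c$. The full phase diagram for general activations also remains open.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

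We may assume that $d$ is large. Consider one step of size $h$ from $X$. Primes denote values after the step, and one-step expectations are conditional on the past. Put
\[
g=2(y-f(a\cdot X))f'(a\cdot X),\quad a^\perp=a-(a\cdot X)X,\quad S=|a^\perp|^2,\quad A=(a^\perp\cdot v,\;a^\perp\cdot v_\perp).
\]
Then
\begin{equation}\label{eq:step}
p'=\frac{p+hgA}{R},\qquad R^2=1+h^2g^2S,\qquad \E[gA]=B(p):=-\nabla\phi+(p\cdot\nabla\phi)\,p .
\end{equation}
We write $B=(B_u,B_w)$. The law of $(g,A)$ depends only on $p$, and not on $d$. The vector $A$ is a centered Gaussian with covariance at most $(1+\lambda)I$. By Gaussian concentration and the independence of the noise,
\begin{equation}\label{eq:basic}
\PP(S\notin[d/2,2d])\le Ce^{-cd},\qquad \E[g^4(1+|A|+S/d)^j]\le C_j\quad(j\ge0).
\end{equation}
Since $1-1/R\le\min(R^2-1,\sqrt{R^2-1})$, we also have
\begin{equation}\label{eq:err}
p'-p=hgA+\mathcal E,\qquad |\mathcal E|\le h^2g^2\big(S|p|+\sqrt S|A|\big),\qquad \|\mathcal E\|_{L^2}\le Ch^2d\,(|p|+d^{-1/2}).
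\end{equation}

To describe $\phi$, let $s_0=1+\lambda\eta_1^2$ and $F(s)=\E f(\sqrt sZ)^2$. Let $\Gamma(s,q)=\E f(Z_1)f(Z_2)$, where $(Z_1,Z_2)$ is a centered Gaussian pair with variances $s,s_0$ and covariance $q$. Then
\begin{equation}\label{eq:phi}
\phi(p)=F(1+\lambda u^2)-2\Gamma\big(1+\lambda u^2,\,(1+\lambda)\eta_1u+\eta_2w\big)+\text{const}.
\end{equation}
Gaussian integration by parts gives $\partial_s\Gamma=\frac12\E f''(Z_1)f(Z_2)$ and $\partial_q\Gamma=\E f'(Z_1)f'(Z_2)$, so $\phi\in C^1(\DD)$. In the open disc the pair has a density, so $\phi$ is smooth there.

\subsection{Proof of Theorem~\ref{thm:pca}}

\begin{lemma}\label{lem:flow}
The equation $\dot p=B(p)$ has unique solutions in $\DD$, which depend continuously on the initial point. The unit circle and the open disc are invariant, and $\phi$ strictly decreases along non-constant solutions. The point $p_*$ is asymptotically stable, so its basin of attraction $\mathcal B$ is relatively open in $\DD$.
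\end{lemma}

\begin{proof}
Take $d=3$. The spherical gradient of $\Phi$ is Lipschitz on $\Sph^2$, and its descent trajectories project to solutions of $\dot p=B(p)$. Conversely, along any solution, $\varrho^2=1-|p|^2$ has derivative $2(p\cdot\nabla\phi)\varrho^2$. So $\varrho$ vanishes always or never, and in both cases $\dot\varrho=(p\cdot\nabla\phi)\varrho$. Thus $(p,\varrho)$ is a descent trajectory on $\Sph^2$. This proves the first two sentences.

The Euclidean gradient of $\Phi$ is $H(X-v_0)+O(|X-v_0|^2)$, where $H=2\E[f'(a\cdot v_0)^2aa^T]$ is positive definite. Hence $\frac{d}{ds}|X-v_0|^2\le-c|X-v_0|^2$ near $v_0$.
\end{proof}

\begin{lemma}\label{lem:descent}
Assume \eqref{eq:steps}. Let $\mathcal C\subset\mathcal B$ be compact and let $\eps>0$. Uniformly over initial points with $p_0\in\mathcal C$,
\[
\PP\Big(\max_{N/2\le t\le N}|p_t-p_*|>\eps\Big)\to0 .
\]
\end{lemma}

\begin{proof}
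By \eqref{eq:err}, $p_t=p_0+h\sum_{i<t}(B(p_i)+r_i)+M_t$, where $|r_i|\le Chd$ and $M$ is a martingale with $\E|M_N|^2\le CNh^2$. By Doob's inequality, $\max_{t\le N}|M_t|\to0$ in probability.

Shrink $\eps$ so that the closed $\eps$-neighborhood of $p_*$ lies in $\mathcal B$. Choose $s_*>0$ such that, at all times $s\ge s_*$, the flow maps this neighborhood and $\mathcal C$ to within $\eps/2$ of $p_*$.

Suppose that $h$, $\max|r_i|$ and $\max|M_t|$ are small enough. Then, on every window of at most $3s_*/h$ steps, the sequence stays within $\eps/2$ of the flow started from the first point of the window. Otherwise the Arzel\`a--Ascoli theorem would produce two distinct solutions with the same initial point. For $t\in[N/2,N]$, split $[0,t]$ into windows with lengths between $s_*/h$ and $3s_*/h$. Induction over the windows gives $|p_t-p_*|\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
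On the unit circle the flow is $\dot\theta=-\psi'(\theta)$. So Assumption~\ref{as:arc} gives $(1,0)\in\mathcal B$. When $N'/d\to\infty$, the error of the sample covariance tends to zero in operator norm \citep[Theorem 4.7.1]{vershynin}. The spectral gap is $\lambda$, so $\hat v\cdot v\to1$ in probability. Apply Lemma~\ref{lem:descent} to a small closed neighborhood of $(1,0)$.

Now let $f$ be sign-coherent. Its constant term cancels in the loss, so take $f_0=0$. The $j$-th normalized Hermite coefficient of $z\mapsto f(\sigma z)$ is
\[
\frac{\sigma^j}{\sqrt{j!}}\,\E f^{(j)}(\sigma Z)=\frac{\sigma^j}{\sqrt{j!}}\sum_{l\ge0}f_{j+2l}\frac{(j+2l)!}{2^l\,l!}(\sigma^2-1)^l .
\]
All terms have the same sign for $\sigma\ge1$. So its absolute value $H_j(\sigma)$ is nondecreasing there.

On the circle, $a\cdot X$ has standard deviation $\sigma=\sqrt{1+\lambda\sin^2\theta}$. Its correlation with $a\cdot v_0$ is $\rho=\cos(\vartheta-\vartheta_0)$, where $\tan\vartheta=\sqrt{1+\lambda}\tan\theta$ and the subscript $0$ denotes values at $\theta_0$. For $\theta\in(\theta_0,\pi/2]$ we have $\sigma\ge\sigma_0$, $\sigma'\ge0$, $0<\rho<1$ and $\rho'<0$. Up to a constant, $\psi=\sum_j[H_j(\sigma)^2-2H_j(\sigma)H_j(\sigma_0)\rho^j]$. Therefore
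\[
\psi'=2\sigma'\sum_jH_j'(\sigma)\big(H_j(\sigma)-H_j(\sigma_0)\rho^j\big)-2\rho'\sum_{j\ge1}jH_j(\sigma)H_j(\sigma_0)\rho^{j-1}.
\]
All terms in both sums are nonnegative, and the term $j=\deg f$ of the second is positive. Hence $\psi'>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

We first expand the loss at the origin. Let $\mu_j(s)=s^{-j/2}\E[f(\sqrt sZ)\He_j(Z)]$, which equals $\E f^{(j)}(\sqrt sZ)$ when $f$ is a polynomial. Differentiating the Gaussian density gives
\begin{equation}\label{eq:price}
\partial_s^i\partial_q^j\Gamma(1,0)=2^{-i}\mu_{2i+j}(1)\,\mu_j(s_0),\qquad F'(1)=\tfrac12\E[f(Z)^2\He_2(Z)].
\end{equation}
Under Assumption~\ref{as:mom}, $F'(1)>0$, and the $\Gamma$ term in \eqref{eq:phi} has no Taylor terms of degrees $1,\dots,k-1$ in $p$. So, for small $p$,
\begin{equation}\label{eq:radial}
p\cdot\nabla\phi\ge cu^2-C|p|^k,\qquad p\cdot B(p)=-(1-|p|^2)\,p\cdot\nabla\phi\le C|p|^k .
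\end{equation}
Put $P=\sqrt d\,p$, $Y=|P|^2$ and $\ell=2(k-1)$. We prove the following lemma after deducing the theorem from it.

\begin{lemma}\label{lem:moment}
There are $\eps_0,C>0$ and $c\in(0,1)$ such that for $|p|\le\eps_0$ and every $h\ge0$, with $\tau=\min(h^2d,1)$,
\[
\E (Y')^\ell\le\big(1-c\tau+Cd^{1-k}Y^{k-2}\big)Y^\ell+C\tau+Ce^{-cd}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We may assume that $N/d^{k-1}$ is below a small constant. Split $\{0,\dots,N-1\}$ into consecutive nonempty blocks $[t_i,t_{i+1})$ on which $\sum\tau_t\in[1,2)$, except that the last block may have a smaller sum. Put
\[
n_i=t_{i+1}-t_i,\qquad L_i=(d^{k-1}/n_i)^{1/\ell}\le\sqrt d .
\]
Then $n_id^{1-k}L_i^{k-2}=L_i^{-k}\le(N/d^{k-1})^{1/2}$. So we may assume $Cn_id^{1-k}L_i^{k-2}\le c/2$, with the constants of Lemma~\ref{lem:moment}.

Let $\nu_i$ be the first $t\in[t_i,t_{i+1}]$ with $Y_t>L_i$, or $\infty$ if there is none. Let $\mathcal A_i=\{\nu_j=\infty\text{ for all }j<i\}$ and $I_i=\E[Y_{t_i}^\ell\one_{\mathcal A_i}]$. Random initialization gives $I_1\le C$.

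Within block $i$, Lemma~\ref{lem:moment} applies before time $\nu_i$, with $Y^{k-2}\le L_i^{k-2}$. Iterating it for the process killed at $\nu_i$ gives $I_{i+1}\le e^{-c/2}I_i+C$ for every block but the last. Hence $\max_iI_i\le C$. Iterating it for the process stopped at $\nu_i$, and dropping the term $-c\tau$, gives
\[
\E\big[Y^\ell_{\nu_i\wedge t_{i+1}}\one_{\mathcal A_i}\big]\le C(I_i+1)\le C .
\]
By Markov's inequality, $\PP(\mathcal A_i,\ \nu_i<\infty)\le CL_i^{-\ell}=Cn_i/d^{k-1}$. Summing over $i$ gives $\PP(\max_{t\le N}Y_t>\sqrt d)\le CN/d^{k-1}$. Finally, $m_1^2\le Y/d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $G=\{d/2\le S\le2d\}$. Since $Y'\le d$, the complement of $G$ contributes at most $Ce^{-cd}$. Put $\gamma=h\sqrt d\,g$ and $\sigma=|\gamma|/R$. On $G$ we have $\frac13\min(\gamma^2,1)\le\sigma^2\le\min(\gamma^2,2)$. By \eqref{eq:step},
\[
Y'=Y+2\gamma R^{-2}P\cdot A+\sigma^2|A|^2-\sigma^2YS/d .
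\]
So for any $\vartheta\in(0,1/2]$, on $G$,
\[
0\le Y'\le Y+J,\qquad J=2\gamma R^{-2}P\cdot A+\sigma^2|A|^2-\vartheta\sigma^2Y .
\]
For $2\le j\le\ell$ we have $|J|^j\le C_\ell\,\sigma^2[(1+Y)^{j-1}(1+|A|)^{2\ell}+\vartheta^2Y^j]$. Expand $(Y+J)^\ell$, and fix $\vartheta$ so small that the term linear in $\vartheta$ dominates those containing $\vartheta^2$. On $G$ this gives
\begin{equation}\label{eq:binom}
(Y')^\ell\le Y^\ell+2\ell Y^{\ell-1}\gamma R^{-2}P\cdot A-c\sigma^2Y^\ell+C\sigma^2(1+Y)^{\ell-1}(1+|A|)^{2\ell}.
\end{equation}

At $p=0$, the variable $a\cdot X$ is independent of $y$, so $\E g^2\ge4\operatorname{Var}(y)\E f'(Z)^2>0$. By continuity and the Paley--Zygmund inequality, $\E\min(g^2,1)\ge c$ for small $p$. Hence $\E[\sigma^2\one_G]\ge c\tau$. By \eqref{eq:basic}, $\E[\sigma^2(1+|A|)^{2\ell}\one_G]\le C\tau$.

It remains to bound the linear term. If $h^2d>1$, then $\tau=1$ and $\E[\gamma R^{-2}P\cdot A\,\one_G]\le C\sqrt Y$. If $h^2d\le1$, we use $|\gamma R^{-2}-\gamma|\le|\gamma|\sqrt{R^2-1}\le\sqrt2\gamma^2$ on $G$, together with $\E[\gamma P\cdot A]=\sqrt\tau\,P\cdot B(p)$ and \eqref{eq:radial}. In both cases,
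\[
\E[\gamma R^{-2}P\cdot A\,\one_G]\le CY\sqrt{\tau\,d^{1-k}Y^{k-2}}+C\tau\sqrt Y+Ce^{-cd}.
\]
Insert these bounds in \eqref{eq:binom}. For any $\epsilon'>0$, Young's inequality gives
\[
\sqrt{\tau d^{1-k}Y^{k-2}}\le\epsilon'\tau+d^{1-k}Y^{k-2}/\epsilon',\qquad (1+Y)^{\ell-1/2}\le\epsilon'Y^\ell+C_{\epsilon'} .
\]
Taking $\epsilon'$ small proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $f=\He_k$, $n=k-1$, $b=1+2\lambda$ and $c_k=2k\cdot k!$. Let
\[
\xi=1+\lambda+\lambda\cos\omega\in[1,b],\qquad\omega\sim\mathrm{Uniform}[0,\pi].
\]
Take unit vectors $X,\tilde X$ with overlaps $u,\tilde u$ with $v$, and put $q=X\cdot\tilde X+\lambda u\tilde u$. The generating function of the Hermite polynomials shows that $\E[\He_k(a\cdot X)\He_k(a\cdot\tilde X)]/k!^2$ is the coefficient of $s^kt^k$ in $\exp(stq+\lambda u^2s^2/2+\lambda\tilde u^2t^2/2)$. Since $\E\cos^{2i}\omega=4^{-i}\binom{2i}{i}$, this coefficient is
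\[
\sum_i\frac{q^{k-2i}(\lambda u\tilde u/2)^{2i}}{(k-2i)!\,i!^2}=\frac1{k!}\E(q+\lambda u\tilde u\cos\omega)^k=\frac1{k!}\E\big(X\cdot\tilde X+(\xi-1)u\tilde u\big)^k .
\]
This is a form of Laplace's integral for Legendre polynomials. With $Q=\eta_2w+\xi\eta_1u$ and $T=1+(\xi-1)u^2$, we obtain
\begin{equation}\label{eq:loss}
\phi(p)-\phi(0)=k!\,\big(\E T^k-1-2\E Q^k\big),
\end{equation}
\begin{equation}\label{eq:grad}
-\phi_u=c_k\big(\eta_1\E[\xi Q^n]-u\E[(\xi-1)T^n]\big),\qquad-\phi_w=c_k\eta_2\E Q^n .
\end{equation}
On the circle, with $(u,w)=(\sin\theta,\cos\theta)$, define
\begin{equation}\label{eq:D}
D(\theta,\theta_0):=-\psi'(\theta)/c_k=\E[Q^n(\xi\eta_1w-\eta_2u)]-uw\,\E[(\xi-1)T^n].
\end{equation}

We state six lemmas, deduce the theorem, and then prove the lemmas. The first four describe the population dynamics.

\begin{lemma}\label{lem:mono}
If $0<\theta<\theta_0<\theta_1\le\pi/2$ and $D(\theta,\theta_0)\le0$, then $D(\theta,\theta_1)<0$.
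\end{lemma}

\begin{lemma}\label{lem:far}
If $0<\theta<\theta_0$ and $D(\theta,\theta_0)\le0$, then $\cos^n(\theta_0-\theta)<1/2$.
\end{lemma}

\begin{lemma}\label{lem:strip}
If $0<\theta<\theta_0$ and $D(\theta,\theta_0)<0$, then $uB_u(p)<0$ at every $p\in\DD$ with $|u|=\sin\theta$.
\end{lemma}

For $\eta_1<1$, put $\kappa_0=\eta_2/(2b)$ and $\mathcal K=\{p\in\DD\setminus\{0\}:w\ge0,\ u\ge-\kappa_0w\}$. Note that
\begin{equation}\label{eq:Qsign}
0\ne|w|\ge|u|/\kappa_0\quad\Longrightarrow\quad Q/w\ge\eta_2/2 .
\end{equation}

\begin{lemma}\label{lem:cone}
If $\eta_1<1$ and $D(\theta,\theta_0)>0$ for all $\theta\in(0,\theta_0)$, then $\mathcal K\subset\mathcal B$.
\end{lemma}

The other two lemmas concern SGD. The first of them holds for every activation in our set up.

\begin{lemma}\label{lem:barrier}
Let $x$ denote either $u$ or $p$, and let $B_x$ denote $B_u$ or $B$ accordingly. Let $r\in(0,1)$, and suppose that $x\cdot B_x(p)<0$ at every $p\in\DD$ with $|x|=r$. Then there are $c,C>0$ such that, for every initial point with $|x_0|\le r/2$ and every adaptive schedule,
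\[
\PP\Big(\max_{t\le e^{cd}}|x_t|\ge r\Big)\le Ce^{-cd}.
\]
The same bound holds under random initialization.
\end{lemma}

\begin{lemma}\label{lem:escape}
Let $\eta_1<1$ and $h=d^{-k/2}$, and use random initialization. For small fixed $\eps>0$, let $t_\eps=\min\{t:|p_t|\ge\eps\}$ and $\mathcal S=\{p:|p|=\eps,\ \phi(p)\le\phi(0)\}$. Then $\E t_\eps\le Cd^{k-1}$, and $\operatorname{dist}(p_{t_\eps},\mathcal S)\to0$ in probability. Moreover, $\mathcal S\subset\mathcal K$ if $k$ is odd, and $\mathcal S\subset\mathcal K\cup(-\mathcal K)$ if $k$ is even.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $D(\theta,\theta_0)<0$ for some $\theta\in(0,\theta_0)$, then Lemma~\ref{lem:far} gives $\eta_1^2\ge\sin^2(\theta_0-\theta)>1-4^{-1/n}$. This is the lower bound in \eqref{eq:etac}.

For the upper bound, \eqref{eq:D} gives
\[
D\le w\big[(1+\lambda)\eta_1(\eta_2+b\eta_1u)^n-\lambda u\big].
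\]
Suppose that $\eta_1<1$ satisfies \eqref{eq:suff}, and take $u=\eta_2/(nb\eta_1)\in(0,\eta_1)$. Then $(\eta_2+b\eta_1u)^n\le e\eta_2^n$, so $D<0$. Since \eqref{eq:suff} is an open condition, $\eta_1>\eta_c$. It holds for $\eta_1$ near $1$, so $\eta_c<1$. With $x=(k-2)\eta_1^2$, we have
\[
e\,nK_\lambda\eta_1^2\eta_2^{k-2}\le2eK_\lambda xe^{-x/2}\le8K_\lambda e^{-x/4}.
\]
So \eqref{eq:suff} holds when $x>4\log(8K_\lambda)$. This proves \eqref{eq:etac}.

(a) Let $\eta_1<\eta_c$. Then $D(\cdot,\theta_0)>0$ on $(0,\theta_0)$, since otherwise Lemma~\ref{lem:mono} would give $\eta_c\le\eta_1$. By Lemma~\ref{lem:cone}, $\mathcal K\subset\mathcal B$. By Lemma~\ref{lem:escape}, with probability tending to one, $t_\eps\le N/2$ and $p_{t_\eps}$ lies in a fixed compact subset of $\mathcal B$. For even $k$, it may lie in the negative of that set instead, and the dynamics are symmetric under $X\mapsto-X$. The conditions \eqref{eq:steps} hold, so the strong Markov property and Lemma~\ref{lem:descent} finish the proof.

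(b) Let $\eta_1>\eta_c$. By Lemma~\ref{lem:mono}, $D(\theta,\theta_0)<0$ for some $\theta\in(0,\theta_0)$. By Lemmas~\ref{lem:strip} and~\ref{lem:barrier}, with probability at least $1-Ce^{-cd}$ we have $|u_t|<\sin\theta$ for all $t\le e^{cd}$. On this event, Lemma~\ref{lem:far} gives
\[
|m_1(X_t)|\le\eta_1|u_t|+\eta_2\sqrt{1-u_t^2}\le\cos(\theta_0-\theta)<2^{-1/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Fix $\theta$, and set
\[
J(\vartheta)=\tfrac1k\,\partial_\theta\,\E(\cos\theta\cos\vartheta+\xi\sin\theta\sin\vartheta)^k .
\]
By \eqref{eq:D}, $D(\theta,\vartheta)=J(\vartheta)-J(\theta)$. It therefore suffices to show that, on $[\theta,\pi/2)$, the derivative $J'$ is first positive, has at most one zero, and is negative after that zero. Direct differentiation gives
\begin{equation}\label{eq:Jprime}
J'(\theta)=\E\big[nT^{n-1}(\xi-1)^2u^2w^2+T^n(u^2+\xi w^2)\big]>0 .
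\end{equation}

Put $M_j=\E\xi^j$, $z=\tan\theta$, $\nu=ku^2$ and $s_j(\vartheta)=\sin^j\vartheta\cos^{k-j}\vartheta$. Then $J$ is a positive multiple of $\sum_j\binom kjM_jz^j(j-\nu)s_j$. Since $s_j'=js_{j-1}-(k-j)s_{j+1}$, the derivative $J'(\vartheta)$ has the sign of
\begin{equation}\label{eq:descartes}
\sum_{j=0}^k\binom kj\,e_j\,(z\tan\vartheta)^j,\qquad e_j=(k-j)z^2M_{j+1}(j+1-\nu)-jM_{j-1}(j-1-\nu).
\end{equation}
The second term of $e_j$ is absent for $j=0$. By Lemma~\ref{lem:xi}, the numbers $\varpi_j=(k-j)z^2M_{j+1}/(jM_{j-1})$ are nonincreasing for $1\le j\le k$. We distinguish three ranges of $j$.
\begin{itemize}
\item If $j<\nu-1$, then $e_0<0$, and for $j\ge1$ the sign of $e_j$ is that of $1-\varpi_j\frac{\nu-1-j}{\nu+1-j}$. This is nondecreasing in $j$.
\item If $|j-\nu|\le1$, then $e_j\ge0$.
\item If $j>\nu+1$, the sign of $e_j$ is that of $\varpi_j\frac{j+1-\nu}{j-1-\nu}-1$. This is nonincreasing in $j$.
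\end{itemize}
Thus the nonzero $e_j$ form a negative block, a positive block and a negative block, where the negative blocks may be empty. By Descartes' rule of signs, the polynomial \eqref{eq:descartes} in $\tan\vartheta$ has at most as many positive roots, counted with multiplicity, as there are nonempty negative blocks. It is positive at $\vartheta=\theta$ by \eqref{eq:Jprime}. If the first block is nonempty, one root lies below $\tan\theta$. So at most one root lies above $\tan\theta$, and it is simple.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Put $\alpha=\eta_1/u>1$ and $\beta=\eta_2/w\in[0,1)$. Since $D\le0$, there is a value $\xi>1$ at which
\begin{equation}\label{eq:ratio}
\Big(\frac QT\Big)^n\Big(\alpha+\frac{\alpha-\beta}{\xi-1}\Big)\le1,\qquad\text{where}\quad\frac QT=\frac{\xi u^2\alpha+w^2\beta}{\xi u^2+w^2}.
\end{equation}
In particular $Q<T$, that is, $\xi u^2(\alpha-1)<w^2(1-\beta)$. Divide this by the identity $u^2(\alpha^2-1)=w^2(1-\beta^2)$. We get $\xi<(\alpha+1)/(\beta+1)$, so $(\alpha-\beta)/(\xi-1)>1+\beta$. The second factor in \eqref{eq:ratio} therefore exceeds $2$. Finally, $Q/T$ increases with $\xi$, so $Q/T\ge u^2\alpha+w^2\beta=\cos(\theta_0-\theta)$.
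\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strip}]
Put $r=\sin\theta$, $w_*=\cos\theta$, $z=\tan\theta$, $\Delta=\theta_0-\theta$ and $m=\cos\Delta$. By Lemma~\ref{lem:far}, $m^{-2}>4^{1/n}>1+1/n$. Hence
\begin{equation}\label{eq:Delta}
m^2<n/k,\qquad n\tan^2\Delta>1 .
\end{equation}
By \eqref{eq:step} and \eqref{eq:grad}, for $|w|\le w_*$,
\[
B_u(r,w)/c_k=\E H(Q)-r(1-r^2)\E[(\xi-1)T^n],\qquad H(Q)=\xi\eta_1Q^n-rQ^k .
\]
At $w=w_*$ this equals $w_*D<0$. Fix $\xi$, and let $Q_+=\eta_2w_*+\xi\eta_1r$ be the largest value of $Q$. We show that $H(Q)\le H(Q_+)$ for all $|w|\le w_*$, which gives $B_u(r,w)<0$.

Put $\chi=rQ_+/(\xi\eta_1)$. We have $Q_+\le\xi m$, $\eta_1=rm+w_*\sin\Delta$ and $r\le\eta_1m$. Therefore
\begin{equation}\label{eq:chi}
\chi\le\frac{rm}{\eta_1}=\frac z{z+\tan\Delta},\qquad\chi\le m^2<\frac nk .
\end{equation}
So $H'(Q)=Q^{n-1}(n\xi\eta_1-krQ)\ge0$ on $[0,Q_+]$, and $0\le H(Q)\le H(Q_+)$ there. If $Q<0$ and $k$ is even, then $H(Q)<0$.

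Suppose that $Q<0$ and $k$ is odd. Then $s=\xi\eta_1r/(\eta_2w_*)$ satisfies $z\tan\Delta\le s<1$, and $Q_+/|Q|\ge(1+s)/(1-s)\ge1+2s$. By \eqref{eq:Delta} and \eqref{eq:chi},
\[
\Big(\frac{Q_+}{|Q|}\Big)^n\ge1+2nz\tan\Delta\ge1+\frac{2z}{\tan\Delta}\ge\frac{1+\chi}{1-\chi}.
\]
Hence $0\le H(Q)\le\xi\eta_1|Q|^n(1+\chi)\le\xi\eta_1Q_+^n(1-\chi)=H(Q_+)$.

It remains to treat $u=-r$. For even $k$, use $B(-p)=-B(p)$. For odd $k$, with $Q$ still evaluated at $(r,w)$,
\[
B_u(-r,-w)/c_k=\E H(Q)+r(1-r^2)\E[(\xi-1)T^n].
\]
This is positive, because we have shown that $H(Q)\ge0$ when $k$ is odd.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
On $\mathcal K$ we have $Q>0$, so $\phi_w<0$. Write $p=|p|(\sin\theta,\cos\theta)$. Along the flow, $|p|^2\dot\theta=-w\phi_u+u\phi_w$. By \eqref{eq:grad}, this is positive on $\mathcal K\cap\{u\le0\}$ and negative on $\mathcal K\cap\{w=0\}$. The origin is an equilibrium, so it is not reached in finite time. Thus $\mathcal K$ is forward invariant.

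An equilibrium in the open disc has $\nabla\phi=0$, so there is none in $\mathcal K$. On the circle, $\dot\theta\ne0$ for $\theta\le0$ by the above, for $0<\theta<\theta_0$ by hypothesis, and for $\theta_0<\theta\le\pi/2$ by Theorem~\ref{thm:pca}. So the only equilibria in the closure of $\mathcal K$ are $0$ and $p_*$. By LaSalle's principle, each trajectory in $\mathcal K$ converges to one of them.

A trajectory on the circle cannot converge to $0$. In the open disc, the nonnegative quantity $w/\sqrt{1-|p|^2}$ has derivative $-\phi_w/\sqrt{1-|p|^2}>0$, which again excludes $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $A_x$ be the part of $A$ that corresponds to $x$, and let $\tilde A=A_x\cdot x/|x|$. This is a centered Gaussian of variance at most $1+\lambda$. By continuity, there are $r_1\in[r/2,r)$ and $\beta>0$ such that $\E[g\tilde A]\le-\beta$ whenever $r_1\le|x|\le r$. Steps 1 and 2 concern such $x$.

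\emph{Step 1: there is a constant $K$ such that}
\begin{equation}\label{eq:tilt}
\E\exp(sg\tilde A-Ks^2g^2)\le1\qquad\text{for all }s\ge0 .
\end{equation}
Let $K_0=2(1+\lambda)$ and $K\ge K_0$. The second derivative of $z\mapsto e^{z\tilde A-K_0z^2}$ is at most
\[
(\tilde A-2K_0z)^2\exp\Big(\frac{\tilde A^2-(\tilde A-2K_0z)^2}{4K_0}\Big)\le2K_0\,e^{\tilde A^2/(4K_0)} .
\]
By Taylor's theorem and the Cauchy--Schwarz inequality, the left side of \eqref{eq:tilt} is at most
\[
1-s\beta+s^2K_0\E[g^2e^{\tilde A^2/(4K_0)}]\le1-s\beta+Cs^2 .
\]
This proves \eqref{eq:tilt} for $s\le s_1:=\beta/C$, and $s_1$ does not depend on $K$. For $s\ge s_1$, use $z\tilde A\le\tilde A^2/(2K)+Kz^2/2$ to bound the left side by
\[
\big(\E e^{\tilde A^2/K}\big)^{1/2}\big(\E e^{-Ks_1^2g^2}\big)^{1/2}.
\]
We have $\E g^2\ge\beta^2/(1+\lambda)$ and $\E g^4\le C$. By the Paley--Zygmund inequality, $\PP(|g|\ge c)\ge c$. As $K\to\infty$, the first factor tends to $1$ and the second stays below a constant less than $1$, uniformly in $p$. So \eqref{eq:tilt} holds for large $K$.

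\emph{Step 2: a pathwise bound.} Put $c_0=r_1^2/4$, $\gamma=hdg$ and
\[
G=\{d/2\le S\le2d,\ |A|\le c_0\sqrt d/8\},\qquad\text{so that}\quad\PP(G^c)\le Ce^{-cd}.
\]
On $G$ we have $R^2\le1+2\gamma^2/d$ and
\[
J:=d(|x'|^2-|x|^2)=\frac{2\gamma\,x\cdot A_x+\gamma^2(|A_x|^2-|x|^2S)/d}{R^2}\le\frac{2\gamma\,x\cdot A_x-c_0\gamma^2}{R^2}.
\]
If $|\gamma|\le\sqrt d$, then $R^2\le3$ and $2|\gamma||A|(R^2-1)\le c_0\gamma^2/2$. Hence $J\le2\gamma\,x\cdot A_x-c_0\gamma^2/6$. If $|\gamma|>\sqrt d$, then $2|\gamma||A|\le c_0\gamma^2/2$ and $R^2\le3\gamma^2/d$. Hence $J\le-c_0d/6$.

Let $\kappa=\min\{c_0/(24K),\,1/(8+8\lambda)\}$ and $s=2\kappa hd|x|$. Then
\[
\kappa(2\gamma\,x\cdot A_x-c_0\gamma^2/6)\le sg\tilde A-Ks^2g^2 .
\]
So \eqref{eq:tilt} gives $\E[e^{\kappa J}\one_G]\le1+e^{-\kappa c_0d/6}$, for every $h\ge0$.

\emph{Step 3: iteration.} For any $x$, the Cauchy--Schwarz inequality gives
\[
|x'|^2\le\frac{(|x|+h|g||A|)^2}{1+h^2g^2S}\le|x|^2+\frac{|A|^2}S .
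\]
We use this when $|x|<r_1$, together with $\E e^{2\kappa|A|^2}\le2$. Combined with Step 2, it shows that for all $|x|\le r$,
\[
\E[e^{\kappa d|x'|^2}\one_G]\le(1+e^{-\kappa c_0d/6})\,e^{\kappa d|x|^2}+2e^{\kappa dr_1^2}.
\]
Stop the process when $|x_t|\ge r$, and kill it if $G$ fails before then. For $N\le e^{\kappa c_0d/6}$, iteration and Markov's inequality give
\[
\PP\Big(\max_{t\le N}|x_t|\ge r\Big)\le e\,(1+2N)\,e^{-\kappa d(r^2-r_1^2)}+CNe^{-cd}.
\]
Take $N=\lfloor e^{c'd}\rfloor$ with $c'$ small. Under random initialization, $\PP(|x_0|>r/2)\le Ce^{-cd}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Put $\tau=h^2d=d^{1-k}$, so that $\tau=o(h)$ and $\tau d\to0$. Write $P=\sqrt d\,p=(U,W)$ and $\Lambda(x)=\sqrt{1+x^2}$, and let $\Delta$ denote a one-step increment. All estimates below are uniform over $|p|\le\eps$, and their constants do not deteriorate as $\eps$ decreases.

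Let $\Psi$ have bounded derivatives of orders one to three. By Taylor's theorem, \eqref{eq:err} and $|P|\le\sqrt d$,
\begin{equation}\label{eq:ito}
\Big|\E\Delta\Psi(P)-\sqrt\tau\,\nabla\Psi\cdot B-\frac\tau2\E[g^2A^T(\nabla^2\Psi)A]\Big|\le C_0\tau(1+|P|)\,|\nabla\Psi|+o(\tau).
\end{equation}
Here the derivatives are taken at $P$, the constant $C_0$ does not depend on $\Psi$, and the last term is $O(\tau\sqrt{\tau d})$. By \eqref{eq:grad},
\begin{equation}\label{eq:Bexp}
B_u=-c_k\lambda u+O(|p|^2),\qquad B_w=c_k\eta_2\E Q^n+O(u^2|w|+|p|^{k+1})=O(|p|^2).
\end{equation}
We build a drift function from three parts.

\emph{Step 1: the loss.} We have $\nabla\phi\cdot B\le-\frac34|\nabla\phi|^2$ for $|p|\le1/2$. So \eqref{eq:err} gives
\[
\E\Delta\phi\le-\tfrac34h|\nabla\phi|^2+C\tau|\nabla\phi|+Ch^2\le-\tfrac12h|\nabla\phi|^2+C(\tau^2/h+h^2).
\]
Next, $\phi_u=c_k\lambda u+O(|u|^3+|p|^n)$. If $|u|>\kappa_0|w|$, this gives $|\phi_u|\ge c|u|$. Otherwise \eqref{eq:Qsign} gives $|\phi_w|\ge c|p|^n$. In both cases $|u|\le C|\nabla\phi|$. Hence
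\begin{equation}\label{eq:dphi}
\E\Delta\phi\le-chu^2+o(\tau).
\end{equation}

\emph{Step 2: a function of $W$.} For small $p$, the quantity $\E[g^2(a^\perp\cdot v_\perp)^2]$ lies in a fixed interval $[s_-,s_+]\subset(0,\infty)$. Put $c_*=c_k\eta_2^k$. We construct a smooth function $V$ such that, for all $x\in\R$ and $s\in[s_-,s_+]$,
\begin{equation}\label{eq:V}
c_*x^nV'-\big(\tfrac14c_*\Lambda^n+4C_0\Lambda\big)|V'|+\tfrac12sV''\ge c_1>0 .
\end{equation}
Since $n\ge2$, there is $L\ge2$ such that $\frac14c_*\Lambda^n+4C_0\Lambda+\frac12s_+\le\frac12c_*|x|^n$ for $|x|\ge L$. On $[-L,L]$, set $V'(x)=e^{Kx}$ if $k$ is odd and $V'(x)=\sinh(Kx)$ if $k$ is even. Then $V''>0$ and $V''\ge K|V'|$, so \eqref{eq:V} holds on $[-L,L]$ for large $K$.

Extend $V'$ smoothly to $|x|>L$ so that it has the sign of $x^n$, satisfies $V''\ge-|V'|$, and is a constant multiple of $|x|^{-3/2}$ far out on each side. This can be done by prescribing the derivative of $\log|V'|$. For $|x|\ge L$, the left side of \eqref{eq:V} is then at least $\frac12c_*|x|^n|V'|$, which is bounded away from zero. The function $V$, its first three derivatives and $xV'(x)$ are all bounded.

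Let $\kappa\in(0,1)$ and $\zeta=|U|-\kappa\Lambda(W)$. If $\zeta<\kappa$, then $|U|\le2\kappa\Lambda(W)$ and $1+|P|\le4\Lambda(W)$. By \eqref{eq:Bexp},
\[
\sqrt\tau B_w=\tau\big[c_*W^n+O\big((\kappa+\eps^2)\Lambda(W)^n\big)\big]+O(hu^2|W|).
\]
Fix $\kappa$, and take $\eps$ small, so that the first error term is at most $\frac14c_*\Lambda^n$. If $\zeta\ge\kappa$, then $1+|P|\le C|U|$, and so $\sqrt\tau|B_w|\le C\eps h|U|$. Thus \eqref{eq:ito} and \eqref{eq:V} give
\begin{equation}\label{eq:dV}
\E\Delta V(W)\ge\begin{cases}c_1\tau-Chu^2-o(\tau),&\zeta<\kappa,\\-C(\eps h+\tau)|U|,&\zeta\ge\kappa.\end{cases}
\end{equation}

\emph{Step 3: a penalty on $U$.} Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[\kappa,\infty)$. The function $\chi(\zeta)$ vanishes for $|U|\le\kappa$. So it is smooth in $P$, with bounded derivatives of orders one to three. Where $\zeta>0$, we have $1+|P|\le C|U|$. There \eqref{eq:Bexp} gives $\sqrt\tau\,\nabla\zeta\cdot B\le-ch|U|$ for small $\eps$. Since $\tau=o(h)$, \eqref{eq:ito} yields
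\begin{equation}\label{eq:dH}
\E\Delta\chi(\zeta)\le-ch|U|\one_{\{\zeta\ge\kappa\}}+C_1\tau .
\end{equation}

\emph{Step 4: the exit time.} Let
\[
\mathcal V=V(W)-\frac{c_1}{2C_1}\chi(\zeta)-K_1\phi(p).
\]
Choose $K_1$ so large that \eqref{eq:dphi} absorbs the term $Chu^2$ in \eqref{eq:dV}. Choose $\eps$ so small that \eqref{eq:dH} dominates the term $C\eps h|U|$. For large $d$, we get $\E\Delta\mathcal V\ge c_1\tau/3$ when $\zeta<\kappa$. When $\zeta\ge\kappa$, we get $\E\Delta\mathcal V\ge ch|U|\ge c_1\tau/3$. The function $\mathcal V$ is bounded above, and its initial expectation is bounded below because $\E|U_0|\le1$. Optional stopping gives $\E t_\eps\le C/\tau$.

\emph{Step 5: the exit point.} By \eqref{eq:dphi}, $\phi(p_{t_\eps})\le\phi(p_0)+o(\tau)t_\eps+M_{t_\eps}$, where $M$ is a martingale with $\E M_{t_\eps}^2\le Ch^2\E t_\eps\le C/d$. Likewise, $\E\sum_{t<t_\eps}|\Delta p_t|^2\le C/d$. Also $p_0\to0$ in probability. Therefore $\phi(p_{t_\eps})\le\phi(0)+o_{\PP}(1)$ and $|p_{t_\eps}|=\eps+o_{\PP}(1)$. By compactness, $\operatorname{dist}(p_{t_\eps},\mathcal S)\to0$ in probability.

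On $\mathcal S$, \eqref{eq:loss} gives $k\lambda u^2\le2\E Q^k\le C\eps^k$. Since $k\ge3$, this implies $|u|\le\kappa_0|w|$ for small $\eps$. So $\mathcal S\subset\mathcal K\cup(-\mathcal K)$. If $k$ is odd, then $\E Q^k\ge0$ and \eqref{eq:Qsign} force $w>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
In both parts we may assume that $r$ is small.

(a) When $\eta_1=1$, the loss depends only on $u$, and $uB_u=-(1-u^2)u\phi_u$. By \eqref{eq:radial} at $w=0$, this is negative on $\{|u|=r/2\}$. The field $B$ is jointly continuous in $p$ and $\eta_1$. So the same holds for all $\eta_1\ge\eta_*$, for some $\eta_*<1$. Increase $\eta_*$ so that also $\eta_2<r/2$. Lemma~\ref{lem:barrier} with $x=u$ and radius $r/2$ gives the claim, because $|m_1|\le|u|+\eta_2$.

(b) For small $\beta$, Assumption~\ref{as:mom} holds with order $4$, by \eqref{eq:f2}. The function $\psi$ is smooth in $(\theta,\beta)$, and $\psi'(\theta_0)=0$ for every $\beta$. So $\psi'(\theta)/(\theta-\theta_0)$ extends to a continuous function of $(\theta,\beta)$. At $\beta=0$ it is positive on $(\theta_0,\pi/2]$ by Theorem~\ref{thm:pca}. It is also positive at $\theta_0$, because the matrix $H$ in Lemma~\ref{lem:flow} is positive definite. By compactness, Assumption~\ref{as:arc} holds for small $\beta$.

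We have $\mu_4(s)=360(s-1)-24\beta$. Hence $\mu_4(1)\mu_4(s_0)<0$ when $0<\beta<15\lambda\eta_1^2$. By \eqref{eq:price}, the non-constant part of the $\Gamma$ term in \eqref{eq:phi} starts at degree four. Its $w^4$ coefficient is $c'=-\mu_4(1)\mu_4(s_0)\eta_2^4/12>0$, and its other quartic monomials are divisible by $u$. Therefore, for small $p\ne0$,
\[
p\cdot\nabla\phi\ge cu^2+4c'w^4-C|u||p|^3-C|p|^5\ge\tfrac c2u^2+4c'w^4-C'|p|^5>0 .
\]
So $p\cdot B(p)<0$ on every small circle $\{|p|=r\}$. Lemma~\ref{lem:barrier} with $x=p$ gives the claim, because $|m_1|\le|p|$.
\end{proof}

\section{Moments of the Arcsine Law}

\begin{lemma}\label{lem:xi}
Let $M_j=\E\xi^j$, where $\xi=1+\lambda+\lambda\cos\omega$ and $\omega$ is uniform on $[0,\pi]$. Then $M_{j+1}/(jM_{j-1})$ is nonincreasing in $j\ge1$.
\end{lemma}

\begin{proof}
Put $\mu=1+\lambda$, $b=1+2\lambda\le\mu^2$ and $r_j=M_j/M_{j-1}$. By the Cauchy--Schwarz inequality, $r_j$ is nondecreasing, and $r_1=\mu$. The generating function of the moments is $\E(1-x\xi)^{-1}=(1-2\mu x+bx^2)^{-1/2}$. Differentiating it gives the Legendre recurrence $(j+1)M_{j+1}=(2j+1)\mu M_j-jbM_{j-1}$. Equivalently,
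\[
r_{j+1}=\mu+\frac j{j+1}\Big(\mu-\frac b{r_j}\Big).
\]
Let $\delta_j=j(r_{j+1}-r_j)$, so that $\delta_1\le\mu/2$. For $j\ge2$, let $q_j=b/(r_jr_{j-1})\in(0,1]$, and note that $b/r_j\ge q_j\mu$. Subtracting consecutive recurrences gives
\[
\delta_j=\frac{\mu-b/r_j}{j+1}+q_j\delta_{j-1}\le(1-q_j)\frac\mu{j+1}+q_j\delta_{j-1}.
\]
By induction, $\delta_j\le\mu/2$ for all $j$. Hence $r_{j+2}-r_j\le\mu/j\le r_j/j$. This says that $r_{j+2}r_{j+1}/(j+1)\le r_{j+1}r_j/j$, which is the claim.
\end{proof}

\end{document}
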